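# ON ASYMPTOTICALLY OPTIMAL ORTHOGONAL SERIES ALGORITHMS WITH MORE TERMS THAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

In the classification of patterns into two categories, the Bayes rule decides by the sign of the optimal discriminant function $D=q_Af_A-q_Bf_B$. M. Watanabe [12] estimated $D$ recursively: the $n$-th observation updates, with gain $a_n$, the first $\Gamma(n)$ coefficients of $D$ in an orthonormal basis. He assumed square integrable densities and a moment condition on the basis. He proved that the probability of misclassification tends to that of the Bayes rule in the mean if

$$a_n\Gamma(n)\to0, \tag{1.1}$$

and with probability one if $\sum a_n^2\Gamma(n)<\infty$. For $a_n=1/n$, condition (1.1) asks for far fewer terms than observations. Upper restrictions on the number of terms also appear in J. Van Ryzin [11], in L. Rutkowski [10] and in [3, Chapter 17]. For mean square convergence of the estimate such a restriction is necessary in every basis (see § 2). A classifier, however, uses only the sign of the estimate. We therefore ask: *is there a basis in which one cannot take too many terms?*

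The closest result known to us is that of L. Devroye, L. Györfi and A. Krzyżak [4], whose rule with the singular kernel $\|x-y\|^{-N}$ on $R^N$ is consistent without a smoothing parameter. Its logarithmic rate was studied in [8], and its failure for other exponents in [1]. That rule is not an orthogonal series rule. Good classification with more features than observations is also known for minimum norm interpolation when a small group of features is given larger weights ([7], [9]). In our problem all retained functions enter the kernel with equal weight, and the basis is fixed before $\Gamma$ is chosen.

The paper has five sections. The pattern space is $[0,1)$, the densities are square integrable, $a_n\to0$, $\sum a_n=\infty$ and $\Gamma(n)\uparrow\infty$. Section 2 contains the definitions and three lemmas.

In Section 3 we answer the question affirmatively. We construct one complete basis for which the algorithm is asymptotically optimal in the mean for **every** $\Gamma$, and with probability one if $\sum a_n^p<\infty$ for some finite $p$. For this basis $\Gamma(n)$ may thus be deleted from both of Watanabe's conditions, and no moment condition is needed. Even the untruncated empirical series is asymptotically optimal.

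We also find the cost of this property when $a_n=1/n$. Fix a problem with noisy labels and bounded densities in which $D$ is a dyadic step function. A regularly decreasing order $\alpha(n)$ can be attained by one basis for all $\Gamma$ if and only if $\sum\alpha(n)/n=\infty$.

In Section 4 we show that no uniformly bounded basis works for all $\Gamma$. Nevertheless, the Walsh functions can be ordered so that (1.1) may be replaced by its opposite, $a_n\Gamma(n)\to\infty$. For that ordering, with $a_n=1/n$, noisy labels and bounded densities, the algorithm is asymptotically optimal if and only if $\Gamma(n)/n$ tends to $0$ or to $\infty$. This is an exact instance of the "double descent" described in [2].

## § 2. The formulation of the problem and Preliminaries.

We write $|G|$ for the Lebesgue measure of a set $G\subset[0,1)$, $\|\cdot\|$ for the norm of $L^2[0,1)$, and $u^\pm=\max(\pm u,0)$. The letters $c,C$ denote positive constants which may change from line to line.

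A *problem* consists of prior probabilities $q_A,q_B>0$ and densities $f_A,f_B\in L^2[0,1)$. Put $f=q_Af_A+q_Bf_B$, so that $|D|\le f$. The problem is *noisy* if $\|D\|>0$ and $\min(q_Af_A,q_Bf_B)\ge\kappa f$ for some $\kappa>0$. Then, given the pattern, each category has probability at least $\kappa$.

The training sequence $(x^n,\rho^n)$ is independent and identically distributed, with $\rho^n=1$ for category $A$ and $\rho^n=-1$ for category $B$. Thus $\mathrm E[\rho^ng(x^n)]=\int gD$.

Let $P_g(e)$ be the probability of misclassification of the rule which decides $A$ exactly when $g(x)\ge0$. Then $P_g(e)-P_D(e)$ is the integral of $|D|$ over the set where $g$ and $D$ decide differently. Put $d(h)=\int\min(1,|h|)$. This functional is subadditive, and satisfies $d(h)\le\|h\|$ and $d(h)\le\delta+|\{|h|>\delta\}|$. For every $\lambda>0$ we have

$$0\le P_g(e)-P_D(e)\le\int\min(|D|,|\lambda g-D|)\le(1+\|D\|)\,d(\lambda g-D)^{1/2}. \tag{2.1}$$

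DEFINITION ([12]). Put $\mathcal E_n=\mathrm E[P_{D_n}(e)-P_D(e)]$. A sequence of estimates $\{D_n\}$ is AO(I) if $P_{D_n}(e)\to P_D(e)$ with probability 1. It is AO(II) if $\mathcal E_n\to0$. For $\alpha_n\to0$, it is AO($\{\alpha_n\}$) if $\mathcal E_n=O(\alpha_n)$.

By bounded convergence AO(I) implies AO(II). A *basis* means a complete real orthonormal system $\{\varphi_i\}$. We put $K_m(x,y)=\sum_{i\le m}\varphi_i(x)\varphi_i(y)$, and denote a kernel and its integral operator by the same letter.

LEARNING ALGORITHM ([12]). Let $0<a_1\le1$, $0<a_n<1$ for $n\ge2$, $a_n\to0$ and $\sum a_n=\infty$. Let $\Gamma(n)$ be a non-decreasing sequence of non-negative integers tending to infinity. Put $D_0=0$ and

$$D_n(x)=D_{n-1}(x)+a_n\bigl(\rho^nK_{\Gamma(n)}(x,x^n)-D_{n-1}(x)\bigr).$$

With $\pi_n=\prod_{i=2}^n(1-a_i)$, which decreases to $0$, we have

$$D_n=\sum_{j\le n}w_{nj}\,\rho^jK_{\Gamma(j)}(\cdot,x^j),\qquad w_{nj}=a_j\pi_n/\pi_j. \tag{2.2}$$

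Here $\sum_jw_{nj}=1-(1-a_1)\pi_n$ is at most $1$ and tends to $1$. Since $w_{nj}\le a_j$, and $w_{nj}\to0$ for fixed $j$, we also have $\max_jw_{nj}\to0$.

REMARK. Let $a_n=1/n$ and $f\ge c$. Adding the variances in (2.2) gives
$$\mathrm E\|D_n-D\|^2\ge cn^{-2}\sum_{j\le n}\Gamma(j)-\|D\|^2/n.$$
So mean square convergence requires $\Gamma(n)=o(n)$, whatever the basis.

LEMMA 2.1. *Let $G=\sum_{j\le n}w_j\rho^jH_j(\cdot,x^j)$, where $w_j>0$ and the $H_j$ are kernels.*

(1) *For any bounded kernels $F_j$ and any $\delta>0$,*
$$\mathrm E\Bigl|\Bigl\{\bigl|G-\sum_jw_jF_jD\bigr|>\delta\Bigr\}\Bigr|\le\delta^{-2}\sum_jw_j^2\,\mathrm E\|F_j(\cdot,x^j)\|^2+\sum_j\mathrm E\bigl|\{H_j(\cdot,x^j)\ne F_j(\cdot,x^j)\}\bigr|.$$

(2) *If $\int|H_j(x,y)|^{3/4}dx\le C_0$ for all $j$ and $y$, then $\Phi=d(G-D)$ satisfies*
$$P(\Phi>\mathrm E\Phi+\varepsilon)\le\exp\Bigl(-\frac{\varepsilon^2}{2C_0^2\sum_jw_j^{3/2}}\Bigr).$$

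PROOF. Outside the sets in the last sum of (1), $G$ equals $\sum w_j\rho^jF_j(\cdot,x^j)$. This is a sum of independent terms with mean $\sum w_jF_jD$, so Chebyshev's inequality gives (1).

For (2) we use McDiarmid's inequality [6]. If a function of independent variables changes by at most $c_j$ when the $j$-th variable is changed, then it exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/\sum c_j^2)$. Since $d(h)\le\int|h|^{3/4}$, we may take $c_j=2C_0w_j^{3/4}$. ∎

The next two lemmas will give the lower bounds.

LEMMA 2.2. *Let $Y_m$ be integrable random variables with $\mathrm EY_m\to\mu>0$, and suppose that $\liminf_m\mathrm E(Y_m+T)^-\ge\kappa\mu$ for every $T>0$. Let $S_{mn}$ be the sum of $n$ independent copies of $Y_m$. Then for every $z>0$ and $n_0\ge1$,*
$$\liminf_{m\to\infty}\sum_{n=1}^\infty\frac{P(S_{mn}\le-z)}{n+n_0}\ge\frac12\log(1+\kappa).$$

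PROOF. Let $N$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $\nu>n_0$, and put $Z=S_{mN}+z$. First we show

$$\liminf_m\mathrm EZ^-\ge\nu\kappa\mu. \tag{2.3}$$

It suffices to consider a subsequence on which $\mathrm EZ^-$ is bounded. Since $\mathrm EZ^-\ge\nu^{-1}\mathrm E(Y_m+z)^-$, we then have $\mathrm E|Y_m|\le C$. For $T>C$, consider the $n$ disjoint events on which one summand of $S_{mn}$ is less than $-z-nT$ and the others lie in $[-T,T]$. They give
$$\mathrm E(S_{mn}+z)^-\ge n(1-C/T)^{n-1}\,\mathrm E(Y_m+z+nT)^-.$$
Letting $m\to\infty$ and then $T\to\infty$, we get $\liminf_m\mathrm E(S_{mn}+z)^-\ge n\kappa\mu$. Fatou's lemma gives (2.3).

For large $m$ we have $\mathrm EZ=\nu\mathrm EY_m+z>0$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and let $\ell$ be the first $k$ with $Z_1+\dots+Z_k>0$. The Sparre Andersen–Spitzer identity [5, XII.7] states that
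$$\log\mathrm E\ell=\sum_{k\ge1}k^{-1}P(Z_1+\dots+Z_k\le0).$$
By Wald's identity, $\mathrm EZ\cdot\mathrm E\ell=\mathrm E(Z_1+\dots+Z_\ell)\ge\mathrm EZ^+$. Write $\tau_k$ for a sum of $k$ independent copies of $N$. Then
$$\log\Bigl(1+\frac{\mathrm EZ^-}{\mathrm EZ}\Bigr)\le\sum_{n\ge1}P(S_{mn}\le-z)\sum_{k\ge1}\frac{P(\tau_k=n)}k.$$
With $q=1-1/\nu$ we have $\sum_kk^{-1}\mathrm Es^{\tau_k}=\log\frac{1-qs}{1-s}$ for $0<s<1$. So the inner sum equals
$$(1-q^n)/n\le\min(1/n,1/\nu)\le2/(n+n_0).$$
Let $m\to\infty$, use (2.3), and then let $\nu\to\infty$. ∎

LEMMA 2.3. *Let $(\xi_j,h_j)$, $j\le n$, be independent pairs such that $h_j$ always equals $0$ or $\xi_j^-$. Suppose that*
$$h_j\le V,\qquad\mathrm E\xi_j^2\le V/n,\qquad\sum|\mathrm E\xi_j|\le V,\qquad\sum\mathrm Eh_j^2\ge1/V.$$
*Then $P(\sum\xi_j<0)\ge c$ for $n\ge C$, where $c$ and $C$ depend only on $V$.*

PROOF. Put $s=2V(V+1)$ and let $n\ge s^2V$, so that $s\mathrm Eh_j\le1$. Put $S=\sum\xi_j$ and $Y=\prod(1+\eta_j)$, where $1+\eta_j=(1+sh_j)/(1+s\mathrm Eh_j)$. Then
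$$\mathrm E[SY]=\sum_j\frac{\mathrm E\xi_j-s\mathrm Eh_j^2}{1+s\mathrm Eh_j}\le V-\frac s{2V}=-1.$$
We have $\mathrm E\eta_j=0$, $|\eta_j|\le sV$ and $\mathrm E\eta_j^2\le s^2V/n$. Hence $\mathrm E(1+\eta_j)^4\le1+C/n$ and $\mathrm EY^4\le C$. Also $\mathrm ES^2\le V+V^2$. The assertion now follows from Hölder's inequality:
$$1\le\mathrm E[|S|Y;\,S<0]\le(\mathrm ES^2)^{1/2}(\mathrm EY^4)^{1/4}P(S<0)^{1/4}.\qquad∎$$

## § 3. Small Support case.

The $i$-th Haar function has support of measure about $1/i$. We shall construct a basis whose supports have measure $o(1/i)$. At most points, a sample of size $n$ then affects the estimate only through the first $o(n)$ terms, so that the series truncates itself.

Call $\alpha:[1,\infty)\to(0,1]$ *regular* if $\alpha(t)$ is non-increasing and $t^{1/2}\alpha(t)$ is non-decreasing. We shall use the condition

$$\sum_n\alpha(n)/n=\infty,\qquad\text{equivalently}\qquad\sum_l\alpha(2^l)=\infty. \tag{3.1}$$

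For Theorem 3.1 it is enough to take $\alpha\equiv1$.

LEMMA 3.1. *Let $\alpha$ be regular and satisfy* (3.1). *There is a basis $\{\varphi_i\}$ whose linear span is the space of dyadic step functions, and there are sets $\Omega_i$ with $|\Omega_i|\downarrow0$ and $\varphi_i=0$ outside $\Omega_i$, with the following properties. For $t\ge1$ let $M(t)$ be the number of $i$ with $|\Omega_i|\ge1/t$, and put*
$$\psi_t(y)=\frac1t\sum_{i\le M(t)}\varphi_i(y)^2+t\sum_{i>M(t)}|\Omega_i|\,1_{\Omega_i}(y).$$
*Then*

$$\lim_{t\to\infty}\|\psi_t\|=0,\qquad\int\psi_t\le2\alpha(t), \tag{3.2}$$

$$\sum_i\int|\varphi_i(x)\varphi_i(y)|^{3/4}dx\le1\quad\text{for all }y. \tag{3.3}$$

PROOF. We construct successively finer partitions $\mathcal P_k$ of $[0,1)$ into dyadic intervals, called cells. With them we construct proper subspaces $\mathcal V_k$ of the spaces $\mathcal H_k$ of functions constant on the cells of $\mathcal P_k$. Let $\mathcal P_0$ consist of the two halves of $[0,1)$, and let $\mathcal V_0=\{0\}$. We keep a list of all cells, those of $\mathcal P_0$ first, then those of $\mathcal P_1$, and so on.

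At stage $k\ge1$, take the first cell in the list whose indicator is not in $\mathcal V_{k-1}$. Let $e_k\in\mathcal H_{k-1}$ be the normalized component of this indicator orthogonal to $\mathcal V_{k-1}$. Put $\beta_k=\sup|e_k|\ge1$ and $\theta_k=4^{-k}\beta_k^{-4}$. Choose an integer $l_k$, larger than all exponents $l$ used at earlier stages, with $\beta_k^{3/2}2^{-l_k/4}\le2^{-k}$.

For $l=l_k,l_k+1,\dots$, lay down from left to right $\lfloor\theta_k\alpha(2^l)2^l\rfloor$ intervals of length $2^{-l}$, and stop as soon as $[0,1)$ is filled. The process stops by (3.1). It does not pass the point $1$, because each endpoint is a multiple of the current length. We obtain a finite partition $\mathcal Q_k$ into at least two dyadic intervals.

Let $\mathcal P_k$ be obtained by dividing every cell of $\mathcal P_{k-1}$ by an affine copy of $\mathcal Q_k$. For $Q\in\mathcal Q_k$, let $\Omega_{kQ}$ be the union of the copies of $Q$. Then $\int_{\Omega_{kQ}}h=|Q|\int h$ for every $h\in\mathcal H_{k-1}$. It follows that the functions

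$$\varphi_{kQ}=|Q|^{-1/2}\,1_{\Omega_{kQ}}\,e_k\qquad(Q\in\mathcal Q_k)$$

are orthonormal and orthogonal to $\mathcal V_{k-1}$. Let $\mathcal V_k\subset\mathcal H_k$ be spanned by them and $\mathcal V_{k-1}$. It is a proper subspace, since
$$\dim\mathcal V_k\le\dim\mathcal H_{k-1}-1+\#\mathcal Q_k<\dim\mathcal H_{k-1}\cdot\#\mathcal Q_k.$$

The space $\mathcal V_k$ contains $e_k=\sum_Q|Q|^{1/2}\varphi_{kQ}$, and hence the chosen indicator. Thus the indicator of every cell lies in some $\mathcal V_k$. The mesh of $\mathcal P_k$ tends to $0$, so $\bigcup\mathcal V_k$ is the space of dyadic step functions and the system is complete. Number the $\varphi_{kQ}$ and $\Omega_{kQ}$ in the order of construction. Then $|\Omega_i|\downarrow0$.

Put $h_k(y)=1/|Q|$ for $y\in\Omega_{kQ}$, so that $|\{h_k=2^l\}|\le\theta_k\alpha(2^l)$. The contribution $\psi_{tk}$ of stage $k$ to $\psi_t$ is at most $\beta_k^2\min(h_k/t,t/h_k)$. Therefore
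$$\|\psi_{tk}\|^2\le4^{-k}\sum_l\min(2^l/t,\,t/2^l)^2\le4^{1-k}.$$
For fixed $k$ we have $\|\psi_{tk}\|\to0$ as $t\to\infty$, and so $\|\psi_t\|\to0$. By the regularity of $\alpha$,
$$\int\psi_{tk}\le4^{-k}\alpha(t)\Bigl(\sum_{2^l\le t}(2^l/t)^{1/2}+\sum_{2^l>t}t/2^l\Bigr)\le6\cdot4^{-k}\alpha(t).$$
This proves (3.2).

Finally, at most one function of stage $k$ is non-zero at a given $y$. Its term in (3.3) is at most $\beta_k^{3/2}|Q|^{1/4}\le2^{-k}$. ∎

Since $M(t)/t\le\int\psi_t\to0$, we have indeed $|\Omega_i|=o(1/i)$.

THEOREM 3.1. *Let the basis be that of Lemma* 3.1. *For every problem, and all $\{a_n\}$ and $\Gamma$ allowed in the algorithm, the following hold.*

(1) *$\mathrm E\,d(D_n-D)\to0$, and $\{D_n\}$ is* AO(II).

(2) *If $\sum a_n^p<\infty$ for some finite $p$, then $d(D_n-D)\to0$ with probability* 1, *and $\{D_n\}$ is* AO(I).

PROOF. By (2.1) it suffices to prove the assertions on $\Phi_n=d(D_n-D)$.

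First we prove (1). For given $n$ put
$$t_j=1/w_{nj},\qquad F_j=K_{\min(\Gamma(j),M(t_j))},\qquad\bar D_n=\sum_jw_{nj}F_jD.$$
The functions $K_{\Gamma(j)}(\cdot,y)$ and $F_j(\cdot,y)$ agree outside those $\Omega_i$, $i>M(t_j)$, which contain $y$. Also $\|F_j(\cdot,y)\|^2\le\sum_{i\le M(t_j)}\varphi_i(y)^2$. So Lemma 2.1 (1) gives, for $0<\delta\le1$,

$$\mathrm E\,|\{|D_n-\bar D_n|>\delta\}|\le\delta^{-2}\sum_jw_{nj}\int\psi_{t_j}f. \tag{3.4}$$

The right side tends to $0$, because $f\in L^2$, $\min_jt_j\to\infty$ and $\|\psi_t\|\to0$. Further,
$$\|F_jD-D\|\le\|K_{\Gamma(j)}D-D\|+\|K_{M(t_j)}D-D\|.$$
Hence $\|\bar D_n-D\|\to0$, by completeness and the properties of the weights. This proves (1).

Next we prove (2). Put $I_k=\{n:2^{-k-1}<\pi_n\le2^{-k}\}$ and $n_k=\max I_k$, omitting empty $I_k$. The sequence $(D_n-D)/\pi_n$ has independent increments. For $n\in I_k$ put $T_n=\pi_{n_k}(D_n-D)/\pi_n$, so that $\Phi_n/2\le d(T_n)\le\Phi_n$. Decomposing according to the first $n\in I_k$ with $d(T_n)>2\varepsilon$, we get Ottaviani's inequality
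$$P\Bigl(\max_{n\in I_k}d(T_n)>2\varepsilon\Bigr)\cdot\min_{n\in I_k}P\bigl(d(T_{n_k}-T_n)\le\varepsilon\bigr)\le P(\Phi_{n_k}>\varepsilon).$$
The minimum tends to $1$ by (1).

Put $\sigma_n=\sum_jw_{nj}^{3/2}$. By (1), (3.3) and Lemma 2.1 (2), for large $k$,
$$P\Bigl(\max_{n\in I_k}\Phi_n>4\varepsilon\Bigr)\le2\exp\bigl(-\varepsilon^2/(8\sigma_{n_k})\bigr)\le C\sigma_{n_k}^{2p}.$$
Necessarily $p>1$. Since $w_{nj}\le a_j$, Jensen's inequality gives $\sigma_n^{2p}\le\sum_jw_{nj}a_j^p$. Moreover $\sum_{k:n_k\ge j}w_{n_kj}\le4a_j$. Thus $\sum_k\sigma_{n_k}^{2p}\le4\sum a_j^{p+1}<\infty$, and the Borel–Cantelli lemma gives (2). ∎

For the non-recursive estimate, the number of terms may even depend on the data or be infinite.

COROLLARY 3.1.1. *For the same basis put $\hat D_{nm}=n^{-1}\sum_{j\le n}\rho^jK_m(\cdot,x^j)$, $1\le m\le\infty$. For every problem, with probability* 1, *$P_{\hat D_{nm}}(e)\to P_D(e)$ as $\min(n,m)\to\infty$.*

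PROOF. For $m=\infty$ the series converges almost everywhere, by (3.3). Put $m'=\min(m,M(n))$ and $\varepsilon_n=\int\psi_nf$. Outside one random set of mean measure at most $\varepsilon_n$, we have $\hat D_{nm}=\hat D_{nm'}$ for all $m$. The norm $\|\hat D_{nm'}-K_{m'}D\|$ is largest for $m'=M(n)$, and then its mean square is at most $\varepsilon_n$.

Hence $\Psi_n=\sup_md(\hat D_{nm}-K_{m'}D)$ has mean at most $\varepsilon_n+\varepsilon_n^{1/2}\to0$. By (3.3), one observation changes $\Psi_n$ by at most $2n^{-3/4}$. McDiarmid's inequality and the Borel–Cantelli lemma give $\Psi_n\to0$ with probability 1. Since $K_{m'}D\to D$ in $L^2$, (2.1) applies. ∎

REMARK. The assertions AO(I) and AO(II) of Theorem 3.1 extend to any pattern space of positive measure in $R^N$. Split the space into at most countably many sets of finite positive measure. Each is isomorphic to $[0,1)$, up to null sets and a constant factor in the measure. Transfer the basis to each set, and merge the lists while preserving their orders.

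On each set $D_n$ has the form (2.2) with another $\Gamma$, and observations outside the set contribute zero. The proof above therefore gives convergence in measure on each set. Dominated convergence applied to $\int\min(|D|,|D_n-D|)$ finishes the argument.

We turn to the order of convergence that one basis can secure for all $\Gamma$.

THEOREM 3.2. *Let $a_n=1/n$.*

(1) *Let the basis be that of Lemma* 3.1. *If $f$ is bounded and $D$ is a dyadic step function, then $\mathcal E_n=O(\alpha(n))$ for every $\Gamma$.*

(2) *For every basis and every noisy problem there is a $\Gamma$ such that $\sum\mathcal E_n/n=\infty$.*

PROOF. In (1) all $t_j$ equal $n$, and $K_mD=D$ for large $m$. Hence $\sup|\bar D_n-D|=O(1/n)$. Take $0<\delta\le1$ smaller than half of every non-zero value of $|D|$. For large $n$, a wrong decision at a point with $D\ne0$ requires $|D_n-\bar D_n|>\delta$. Now (3.4) and (3.2) give (1).

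To prove (2), take functions $\chi_1,\chi_2,\dots$ with values $\pm1$ which are orthonormal in $L^2(f\,dx)$. The Rademacher functions composed with the distribution function of $f$ will do. Let $m$ run through a subsequence along which $K_mD\to D$ and $K_m(f\chi_s)\to f\chi_s$ almost everywhere, for all $s$. Fix a point $x$ at which these limits hold and $D(x)\ne0$.

Let $u$ be the function $K_m(x,\cdot)$ clipped to $[-T,T]$. Bessel's inequality gives $\sum_s(\int u\chi_sf)^2\le T^2$. Therefore
$$\frac1J\sum_{s\le J}|K_m(f\chi_s)(x)|\le\frac T{\sqrt J}+\mathrm E\bigl(|K_m(x,x^1)|-T\bigr)^+.$$
The left side tends to $f(x)$ as $m\to\infty$. Letting $J\to\infty$ afterwards, we obtain
$$\liminf_m\mathrm E\bigl(|K_m(x,x^1)|-T\bigr)^+\ge f(x)\ge|D(x)|.$$
Since the problem is noisy, the variables $Y_m=\operatorname{sgn}D(x)\,\rho^1K_m(x,x^1)$ satisfy the conditions of Lemma 2.2 with $\mu=|D(x)|$.

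Suppose that $\Gamma$ has been defined up to $n_0$, and put provisionally $\Gamma(n)=m$ for all $n>n_0$. Then
$$n\operatorname{sgn}D(x)\,D_n(x)=n_0\operatorname{sgn}D(x)\,D_{n_0}(x)+S_{m,n-n_0},$$
where the last sum is independent of the first $n_0$ observations. The decision at $x$ is wrong if this sum is at most $-z$, where $z=n_0|D_{n_0}(x)|+1$.

Apply Lemma 2.2 conditionally on those observations. Then integrate over them and with respect to $|D(x)|dx$. Fatou's lemma gives
$$\liminf_m\sum_{n>n_0}\frac{\mathcal E_n}n\ge2c_0,\qquad c_0=\frac14\log(1+\kappa)\int|D|.$$
So there are $m>\Gamma(n_0)$ and $n_1>n_0$ such that the choice $\Gamma=m$ on $(n_0,n_1]$ gives $\sum_{n_0<n\le n_1}\mathcal E_n/n\ge c_0$. Starting from $\Gamma(1)=1$ and repeating this step proves (2). ∎

COROLLARY 3.2.1. *Let $a_n=1/n$, and let $\alpha$ be regular with $\alpha(t)\to0$. Fix a noisy problem in which $f$ is bounded and $D$ is a dyadic step function. There is a basis for which $\{D_n\}$ is* AO($\{\alpha(n)\}$) *for every $\Gamma$ if and only if $\sum\alpha(n)/n=\infty$.*

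PROOF. Combine the two parts of Theorem 3.2. ∎

EXAMPLE. Let $f_A=f_B=1$ and $q_A=2/3$. One basis gives $\mathcal E_n=O(1/\log n)$ for every $\Gamma$. For $\varepsilon>0$, no basis gives $\mathcal E_n=O((\log n)^{-1-\varepsilon})$ for every $\Gamma$.

## § 4. Uniformly Bounded case.

The basis of § 3 is not uniformly bounded. To see that this is unavoidable, consider the following condition: for some $\delta>0$ and all large $m$,

$$\bigl|\{x:K_m(x,x)\ge\delta m,\ |D(x)|\ge\delta\}\bigr|\ge\delta. \tag{4.1}$$

If $D\ne0$ almost everywhere, every uniformly bounded basis satisfies (4.1), because $K_m(x,x)/m$ is then bounded and has integral $1$. The Walsh system in any order and the Haar system in its usual order have $K_m(x,x)\ge m/2$. They satisfy (4.1) whenever $\|D\|>0$.

THEOREM 4.1. *Let $a_n=1/n$, let the problem be noisy with $f$ bounded, and let* (4.1) *hold. If $\Gamma(n)/n$ tends neither to $0$ nor to $\infty$, then $\{D_n\}$ is not* AO(II).

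PROOF. There are infinitely many $n$ with

$$cn\le\Gamma(\lceil n/2\rceil)\le\Gamma(n)\le Cn. \tag{4.2}$$

This is clear if $\liminf\Gamma(n)/n>0$, since that lower limit is finite. Otherwise choose $c'>0$ with $\Gamma(n')\ge c'n'$ for infinitely many $n'$. For such an $n'$, let $n$ be the first later index with $\Gamma(n)<c'n/2$. Then $n>2n'$, and so $\Gamma(\lceil n/2\rceil)\ge c'n/4$.

Fix a large $n$ satisfying (4.2), and write $H_j=K_{\Gamma(j)}$. We have $\int H_n(x,x)dx\le Cn$ and $\int|H_jD|\le\|D\|$. By (4.1) and Markov's inequality, there is a set $G$ with $|G|\ge\delta/2$ on which
$$|D|\ge\delta,\qquad H_{\lceil n/2\rceil}(x,x)\ge cn,\qquad H_n(x,x)\le Cn,\qquad\frac1n\sum_{j\le n}|H_jD|\le C.$$
For $n/2\le j\le n$ it follows that

$$\int_G\!\int_GH_j^2=\sum_{i,i'\le\Gamma(j)}\Bigl(\int_G\varphi_i\varphi_{i'}\Bigr)^2\ge\frac1{\Gamma(j)}\Bigl(\int_GH_j(x,x)dx\Bigr)^2\ge cn. \tag{4.3}$$

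For $x\in G$ put $\xi_j=n^{-1}\operatorname{sgn}D(x)\,\rho^jH_j(x,x^j)$ and $h_j=\xi_j^-1_G(x^j)$. By Schwarz's inequality $|H_j|\le Cn$ on $G\times G$, so $h_j\le C$. Also $\mathrm E\xi_j^2\le n^{-2}H_j(x,x)\sup f\le C/n$ and $\sum|\mathrm E\xi_j|\le C$.

Put $\sigma(x)=\sum_j\mathrm Eh_j^2$, so that $\sigma\le C$. Since the problem is noisy and $f\ge\delta$ on $G$,
$$\sigma(x)\ge\kappa\delta n^{-2}\sum_j\int_GH_j(x,y)^2dy.$$
By (4.3), $\int_G\sigma\ge c$. Hence $\sigma\ge c/2$ on a subset of $G$ whose measure is bounded below. At each point of this subset, Lemma 2.3 bounds below the probability of a wrong decision. Thus $\mathcal E_n\ge c$ for infinitely many $n$. ∎

We now show that, for a suitable bounded basis, this is the only obstruction.

Let $r_1,r_2,\dots$ be the Rademacher functions, with values $\pm1$. Their finite products, the Walsh functions, form a basis and a multiplicative group. Let $W_g$ be the subgroup generated by $r_1,\dots,r_g$. In the Paley order, $\prod_{i\in I}r_i$ has the number $\sum_{i\in I}2^{i-1}$.

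For a finite set $\Lambda$ of Walsh functions put $K_\Lambda(x,y)=\sum_{w\in\Lambda}w(x)w(y)$. A coset of a subgroup of order $2^i$ is said to have *rank* $i$. We need two facts.

(i) If $\Lambda$ is a coset of rank $i$, then $|K_\Lambda(\cdot,y)|$ equals $2^i$ on a set of measure $2^{-i}$ and vanishes elsewhere. Indeed, it equals $\prod_{s\le i}(1+u_s(x)u_s(y))$, where the $u_s$ are independent generators of the subgroup.

(ii) An initial segment of a coset in the Paley order is a disjoint union of cosets of distinct ranks. Indeed, the highest Rademacher factor in which its members differ splits the coset into two cosets, one preceding the other. Induction on the rank gives the assertion.

THE ORDERING. We list the Walsh functions in rounds $L=1,2,\dots$. Each round consists of the following blocks, and each block is listed in the Paley order. A Rademacher function is *new* if it has not occurred as a factor in an earlier block.

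(a) Let $w$ be the first Walsh function, in the Paley order, not yet listed. Take $L$ new Rademacher functions which are not factors of $w$. The block is the coset through $w$ of the group they generate.

(b) There is one block for each pair of integers $(g,b)$ with $5\le b\le g$ and $g+3b=L$. Take $2b$ new Rademacher functions of index greater than $g$. Identify the group $U$ which they generate with the additive group of a plane over the field of $2^b$ elements. Among its $2^b+1$ lines through the origin choose $U_1,\dots,U_{28}$. The block is $\Lambda=W_g\cdot(U\setminus\bigcup_sU_s)$. Since the lines meet only at the origin,

$$K_\Lambda=27K_{W_g}-\sum_{s=1}^{28}K_{W_gU_s}+K_{W_gU}. \tag{4.4}$$

The ranks on the right are $g$, $g+b$ and $g+2b$.

The new factors make the blocks disjoint, and (a) ensures that every Walsh function is listed. Round $L$ has at most $2^L+\sum_{b\ge5}2^{L-b}\le2^{L+1}$ members. Let $L(m)$ be the number of rounds completed by the first $m$ functions. Then $L(m)>\log_2m-3$. Put
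$$R_m(v)=1+\bigl(\min(v,\,L(m)-v)\bigr)^+,$$
so that $|R_m(v)-R_m(v')|\le|v-v'|$.

The purpose of (4.4) is that a sample too small to meet the supports of its later terms sees only $27K_{W_g}$, a positive multiple of an approximate identity. The next lemma shows that these contributions dominate.

LEMMA 4.1. *For this ordering, $\int|K_m(x,y)|^{3/4}dx\le C$ for all $m$ and $y$. Further, let $v\ge0$ be an integer and $R=R_m(v)$. There are a bounded kernel $F$ and a number $\mu\ge R^2-CR$ such that, for all $y$,*
$$\|F(\cdot,y)\|^2\le CR^22^v,\qquad|\{K_m(\cdot,y)\ne F(\cdot,y)\}|\le CR2^{-v},$$
$$\|FD-\mu D\|\le C\bigl(\|D\|+R^2\eta(v)\bigr).$$
*Here $C$ is absolute, and $\eta(v)=\|D-K_{W_{\lfloor v/3\rfloor}}D\|$ decreases to $0$.*

PROOF. Write $L=L(m)$. The first $m$ functions form complete blocks and at most one incomplete block. Expand the complete blocks of type (b) by (4.4). For the incomplete block, restrict (4.4), or the single coset of type (a), to the relevant initial segment and apply (ii). This represents $K_m$ as a sum of coset kernels with signs $\pm1$.

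Let $c_i$ be the number of terms of rank $i$. The complete blocks of type (a) supply at most one such term, and the incomplete block at most $56$. If a complete block $(g,b)$ supplies one, then $b\le g\le i\le g+2b\le L+1-b$. So $b\le R_m(i)$, and for each $b$ there are at most three values of $g$. Hence
$$c_i\le CR_m(i)\le C\min(1+i,\ R+|i-v|).$$
By (i), $\int|K_m(x,y)|^{3/4}dx\le\sum c_i2^{-i/4}\le C$.

Let $F$ be the sum of the terms of rank at most $v$. By (i) again,
$$\|F(\cdot,y)\|\le\sum_{i\le v}c_i2^{i/2}\le CR2^{v/2},\qquad|\{K_m(\cdot,y)\ne F(\cdot,y)\}|\le\sum_{i>v}c_i2^{-i}\le CR2^{-v}.$$

It remains to compute $FD$. The complete blocks all of whose terms are kept give together an orthogonal projection. By (ii), the incomplete block gives a signed sum of at most $56$ orthogonal projections. These parts of $FD$ have norm at most $57\|D\|$.

The other contributions come from complete blocks $(g,b)$ of two kinds. Let $N_+$ be the number of those with $g\le v<g+b$; each gives $27K_{W_g}$. Let $N_-$ be the number of those with $g+b\le v<g+2b$; each gives $27K_{W_g}-\sum_sK_{W_gU_s}$. In both cases $g>v/3$, so every projection involved maps $D$ to within $\eta(v)$ of $D$. With $\mu=27N_+-N_-$ we obtain
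$$\|FD-\mu D\|\le57\|D\|+55(N_++N_-)\eta(v).$$

In both cases $b\le R-1$, and for each $b$ there are at most $b$ values of $g$. Hence $N_\pm\le R^2/2$. On the other hand, let $5\le b\le(R-1)/3$ and $v-b<g\le v$. Then $g\ge b$ and $g+3b\le L$, so this block is counted in $N_+$. Thus $N_+\ge R^2/18-CR$, and $\mu\ge R^2-CR$. ∎

THEOREM 4.2. *Let the Walsh functions be ordered as above, and suppose that $a_n\Gamma(n)\to0$ or $a_n\Gamma(n)\to\infty$. For every problem, the following hold.*

(1) *$\{D_n\}$ is* AO(II).

(2) *If $a_n=n^{-\gamma}$ with $0<\gamma\le1$, then $\{D_n\}$ is* AO(I).

PROOF. We shall find, for large $n$, constants $\lambda_n\ge1$ such that

$$\mathrm E\,d(D_n/\lambda_n-D)\to0. \tag{4.5}$$

If $a_n\Gamma(n)\to0$, this holds with $\lambda_n=1$, as in [12]. Indeed $\mathrm ED_n\to D$ in $L^2$, and $\mathrm E\|D_n-\mathrm ED_n\|^2\le\sum_jw_{nj}a_j\Gamma(j)\to0$.

Let $a_n\Gamma(n)\to\infty$. Write $w_j=w_{nj}$, and put
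$$u_j=\lceil\log_2(1/w_j)\rceil,\qquad Z=Z_n=\Bigl(\sum_jw_jR_{\Gamma(j)}(u_j)^2\Bigr)^{1/2}.$$
Consider the indices $j\le n$ with $\pi_n/\pi_j\ge1/2$. The least of them, $j_n$, tends to infinity, and their total weight is $1-\pi_n/\pi_{j_n-1}>1/2$. For these indices $a_j/2\le w_j\le a_j$, so
$$u_j\ge\log_2(1/a_j),\qquad L(\Gamma(j))-u_j\ge\log_2(a_j\Gamma(j))-5.$$
Both lower bounds tend to infinity with $j$. Hence $Z\to\infty$.

Put $v_j=u_j+\lceil\frac32\log_2Z\rceil$, so that $Z^{3/2}\le w_j2^{v_j}\le4Z^{3/2}$. Let $R_j,F_j,\mu_j$ be given by Lemma 4.1 with $m=\Gamma(j)$ and $v=v_j$. Since $R_j=R_{\Gamma(j)}(u_j)+O(\log Z)$ uniformly in $j$, the inequalities of Minkowski and Schwarz give
$$\sum w_jR_j^2=(1+o(1))Z^2,\qquad\sum w_jR_j=O(Z).$$
Therefore $\lambda_n=\sum w_j\mu_j\ge Z^2/2$ for large $n$. As $\min_jv_j\to\infty$, Lemma 4.1 gives
$$\Bigl\|\sum w_jF_jD-\lambda_nD\Bigr\|\le C\bigl(\|D\|+Z^2\max_j\eta(v_j)\bigr)=o(\lambda_n).$$
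Lemma 2.1 (1) gives, for $0<\delta\le1$,
$$\mathrm E\Bigl|\Bigl\{\bigl|D_n-\sum w_jF_jD\bigr|>\delta\lambda_n\Bigr\}\Bigr|\le\frac{CZ^{3/2}}{\delta^2Z^4}\sum w_jR_j^2+\frac C{Z^{3/2}}\sum w_jR_j\le\frac C{\delta^2Z^{1/2}}.$$
These two estimates prove (4.5), and (2.1) gives (1).

If $a_n=n^{-\gamma}$, then $w_{nj}$ is non-decreasing in $j$, because $1/a_{j+1}-1/a_j\le1$. So $\sum_jw_{nj}^{3/2}\le n^{-\gamma/2}$. Apply Lemma 2.1 (2) with the weights $w_{nj}/\lambda_n$ and the first assertion of Lemma 4.1. By (4.5) and the Borel–Cantelli lemma, $d(D_n/\lambda_n-D)\to0$ with probability 1. Now (2.1) gives (2). ∎

COROLLARY 4.2.1. *Let the Walsh functions be ordered as above, let $a_n=1/n$, and fix a noisy problem with $f$ bounded. Then each of* AO(I) *and* AO(II) *holds if and only if $\Gamma(n)/n\to0$ or $\Gamma(n)/n\to\infty$.*

PROOF. Combine Theorems 4.1 and 4.2. ∎

EXAMPLE. In Corollary 4.2.1 let $\Gamma(n)=\lfloor n^\beta\rfloor$ with $\beta>0$. The algorithm is asymptotically optimal for every $\beta$ except $\beta=1$.

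REMARK. The two bases were constructed to decide which conditions on $\Gamma$ are necessary. We do not claim that either approximates smooth discriminant functions efficiently.

## § 5. Acknowledgment.

The algorithm and the three notions of asymptotic optimality are taken from Watanabe [12]. The idea that a singular kernel can take the place of a smoothing parameter is due to Devroye, Györfi and Krzyżak [4]. Lemma 2.1 (1) is the truncation method of the classical weak law of large numbers [5], and Lemma 2.3 uses a standard change of measure. The family of lines in (4.4) is a partial spread, a familiar object of finite geometry.

## References

[1] BARZILAI, D., KORNOWSKI, G. and SHAMIR, O.: *Beyond benign overfitting in Nadaraya-Watson interpolators.* arXiv:2502.07480, (2025).

[2] BELKIN, M., HSU, D., MA, S. and MANDAL, S.: *Reconciling modern machine-learning practice and the classical bias–variance trade-off.* Proc. Nat. Acad. Sci. USA, **116**, (2019), 15849–15854.

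[3] DEVROYE, L., GYÖRFI, L. and LUGOSI, G.: *A Probabilistic Theory of Pattern Recognition.* Springer, (1996).

[4] DEVROYE, L., GYÖRFI, L. and KRZYŻAK, A.: *The Hilbert kernel regression estimate.* J. Multivariate Anal., **65**, (1998), 209–227.

[5] FELLER, W.: *An Introduction to Probability Theory and Its Applications, Vol. II.* 2nd ed., Wiley, (1971).

[6] McDIARMID, C.: *On the method of bounded differences.* Surveys in Combinatorics, Cambridge Univ. Press, (1989), 148–188.

[7] McRAE, A. D., KARNIK, S., DAVENPORT, M. A. and MUTHUKUMAR, V.: *Harmless interpolation in regression and classification with structured features.* arXiv:2111.05198, (2021).

[8] MITRA, P. P. and SIRE, C.: *AI without networks.* arXiv:2106.03354.

[9] MUTHUKUMAR, V., NARANG, A., SUBRAMANIAN, V., BELKIN, M., HSU, D. and SAHAI, A.: *Classification vs regression in overparameterized regimes: Does the loss function matter?* J. Mach. Learn. Res., **22**, (2021).

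[10] RUTKOWSKI, L.: *Sequential estimates of probability densities by orthogonal series and their application in pattern classification.* IEEE Trans. Systems Man Cybernet., **10**, (1980), 918–920.

[11] VAN RYZIN, J.: *Bayes risk consistency of classification procedures using density estimation.* Sankhyā, Series A, **28**, (1966), 261–270.

[12] WATANABE, M.: *On asymptotically optimal algorithms for pattern classification problems.* Bull. Math. Stat., **15**, No. 3-4, (1973), 31–48.
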